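# Finite-time attitude synchronization of spinning rigid bodies with one bit per link

Claude

*Autonomous unpublished manuscript*

**Abstract.** The componentwise signum protocol synchronizes attitudes in finite time from three binary comparisons per link. We ask how many are needed. Among protocols in which each body adds a fixed linear function of its bits to a constant angular velocity, three are necessary if that velocity is zero, and one is enough otherwise. More precisely, consider kinematically controlled spinning bodies with a single control axis, neither parallel nor perpendicular to the spin. Given $N$ and $p>0$, we construct a gain and a memoryless comparator of relative attitudes that achieve exact finite-time synchronization on every connected undirected graph with at most $N$ nodes, from all initial attitudes outside a set of probability at most $p$. The condition on the axis is necessary.

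The main tool is a backstepping argument for $\ell_1$ regression on graphs. It also shows that one bit per link gives local finite-time synchronization of identical single-input agents of any dimension that satisfy the linear controllability rank condition, with a comparator independent of the graph. For perturbed integrator chains of any order the result is global, with gains depending on bounds for the network size and the disturbances.

## I. Introduction

Spacecraft formations and camera networks must agree on an attitude with limited sensing and actuation, and the topology of $SO(3)$ makes this difficult even with exact measurements. Standard gradient protocols are multistable on long cycles [13]. This can be repaired by reshaping the potential according to the graph [12], and hybrid feedback gives global results on trees [14]. Asymptotic synchronization from partial, real-valued attitude information is studied in [15].

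For scalar integrators, exact agreement in finite time needs only the sign of the difference across each link [4], [5], [6]. For vector integrators, one sign per coordinate is used [7]. Wei, Zhang, Adaldo, Hu and Johansson [1] carried this idea to $SO(3)$ with the protocol $\omega_i=\sum_j\operatorname{sign}(x_j-x_i)$ in axis-angle coordinates. It uses three bits per link, three control axes and a common reference frame, and they proved convergence when $\sum_i\|x_i(0)\|^2<\pi^2$. The almost global law in [2] and the relative-attitude law for trees in [3] use a real unit vector per link.

Finite-time protocols are also known for double integrators [8] and for higher-order agents that exchange real-valued states [9]. Distributed high-order sliding modes [10], [11] feed real-valued signals into the stages of an internal chain. To our knowledge, no memoryless protocol with one binary signal per link was known to give finite-time synchronization of attitudes, or of agents of arbitrary order, on general graphs.

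We show that the number of bits need not grow with the dimension of the agents. All graphs below are fixed, undirected and connected.

1. For spinning bodies, one bit per link and one oblique control axis suffice, using relative attitudes only. The design depends on a bound $N$ on the network size and on a tolerance $p>0$, and it succeeds from a set of probability at least $1-p$ (Theorem 12). Within the class of additive protocols defined in Section III, the spin and the obliqueness are necessary (Proposition 3).
2. For identical smooth single-input agents satisfying the linear controllability rank condition, a single one-bit comparator works locally on all graphs and for all gains (Theorem 8). This covers the six-dimensional rigid-body dynamics near a stable spin, for a non-flat body with one oblique torque (Corollary 13).
3. For integrator chains of any order, one bit per link gives global finite-time synchronization despite disturbances, if bounds on the network size and on the disturbance differences are known (Theorem 6).

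As in [1], a bit is the output of an ideal relay in continuous time. No bound on its switching rate is claimed.

Nested switching functions, and the passage from contraction to finite-time convergence by scaling, come from high-order sliding-mode control [16]. The obstacle in a network is that nonlinear switching functions cannot in general vanish on all edges of a cycle at once, so there is no common sliding surface. Lemmas 4 and 5 overcome this and are the main new step. We also use potential reshaping [12], dither [17], Popov's Lyapunov function and the infinitesimal Brunovsky form [18].

Section II collects preliminaries, and Section III gives the model and the lower bound. Section IV treats general agents and Section V treats attitudes. Section VI gives the torque-level example.

**Notation.** We write $\lceil s\rfloor^\alpha=|s|^\alpha\operatorname{sign}s$. The set $\operatorname{Sign}(s)$ is $\{\operatorname{sign}s\}$ for $s\ne0$ and $[-1,1]$ for $s=0$, and $\operatorname{sat}$ is the projection onto $[-1,1]$. Scalar functions act on vectors componentwise. The norm $\|\cdot\|$ is Euclidean, $\Pi$ is the orthogonal projection of $\mathbb R^n$ onto $\mathbf 1^\perp$, and $\hat xz=x\times z$. The constant $C$ may change from line to line.

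## II. Preliminaries

For $Q\in SO(3)$, let $\theta(Q)\in[0,\pi]$ be the rotation angle, and define $v(Q)\in\mathbb R^3$ by $\widehat{v(Q)}=\frac12(Q-Q^\top)$. Then $\|v(Q)\|=\sin\theta(Q)$, and $v(SQS^\top)=Sv(Q)$ for $S\in SO(3)$. The distance on $SO(3)$ is $d(R,R')=\theta(R^\top R')$. If $R=e^{\hat x}$ with $\|x\|<\pi$ and $\dot R=R\hat\omega$, then

$$\dot x=L_x\omega,\qquad x^\top L_x=x^\top,\qquad L_0=I, \tag{1}$$

where $L_x$ is smooth in $x$; see [1].

Let $\mathcal G$ be a connected graph with $n\ge2$ nodes and $m$ edges, each with an arbitrary fixed orientation. Define $D\in\mathbb R^{m\times n}$ by $(Dy)_e=y_j-y_i$ for $e=(i,j)$. This matrix is totally unimodular, and it is injective on $\mathbf 1^\perp$.

Our closed loops contain relays $\operatorname{sign}h_e$, with $h_e$ continuous in the state. A *solution* is an absolutely continuous trajectory driven by measurable signals $\sigma_e(t)\in\operatorname{Sign}(h_e)$. Solutions exist, and every Filippov solution is a solution in this sense [19].

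Two elementary facts will be used. If $h^{(l)}\to h$ uniformly and $\sigma^{(l)}\in\operatorname{Sign}(h^{(l)})$ converges weakly\*, then the limit lies in $\operatorname{Sign}(h)$ almost everywhere. If $s(t)$ is absolutely continuous and $\sigma\in\operatorname{Sign}(s)$, then $\frac d{dt}\|s\|_1=\sigma^\top\dot s$ almost everywhere.

**Lemma 1 (Hoffman [20]).** For every matrix $\mathsf A$ there is $C$ such that, whenever $\{w:\mathsf Aw\le\mathsf b\}$ is nonempty, its distance from any point $y$ is at most $C\max_k\max\{(\mathsf Ay-\mathsf b)_k,0\}$.

**Lemma 2 ([21], [22]).** Let $V$ be analytic on a compact analytic Riemannian manifold. Let $X$ be a smooth vector field with $\|X\|\le C\|\nabla V\|$ and $\langle X,\nabla V\rangle\le-\|\nabla V\|^2/C$. Then every trajectory of $X$ converges to a critical point of $V$. The initial conditions whose limit has a Jacobian eigenvalue with positive real part form a null set.

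The first assertion follows from the Łojasiewicz inequality. The second is the center-stable manifold theorem, applied in a countable cover of the set of such equilibria.

## III. Basic model

Body $i$ has attitude $R_i\in SO(3)$ and one scalar input:

$$\dot R_i=R_i\hat\omega_i,\qquad \omega_i=a+b\,u_i. \tag{2}$$

The spin $a$ and the control axis $b$ are constant vectors in each body's own frame. Each link $e=(i,j)$ produces one bit $\sigma_e$, which its two ends apply with opposite signs:

$$u=-\varepsilon D^\top\sigma,\qquad \sigma_e\in\operatorname{Sign}(h_e). \tag{3}$$

Here $\varepsilon>0$ is the gain, and $\sum_iu_i=0$. For attitudes we take $h_e=h(Q_e)$, where $Q_e=R_i^\top R_j$ and $h:SO(3)\to\mathbb R$ is the *comparator*. The protocol uses no memory, clock or common frame. A solution *synchronizes in finite time* if all agents have the same state from some time on.

An *additive protocol with $k$ bits* has the form

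$$\omega_i=a-K\sum_eD_{ei}\sigma_e,\qquad K\in\mathbb R^{3\times k},\quad\sigma_e\in[-1,1]^k.$$

The protocol of [1] has $a=0$ and $K=I_3$.

**Proposition 3.** Suppose that $(\hat a,K)$ is not controllable. Then, for almost all initial attitudes, two linked bodies fail to synchronize even asymptotically, however the bits are generated. In particular, $a=0$ requires $k\ge3$, and the one-bit protocol (2)–(3) requires

$$a^\top b\ne0,\qquad a\times b\ne0. \tag{4}$$

*Proof.* Let $(q_0,q)$ be a continuous unit quaternion representing $R_1^\top R_2$. Since $\omega_{1,2}=a\pm K\sigma$,

$$\dot q=\tfrac12q_0(\omega_2-\omega_1)+\tfrac12q\times(\omega_1+\omega_2)=-\hat aq-q_0K\sigma.$$

The orthogonal complement of the reachable subspace is invariant under the skew matrix $\hat a$. The projection of $q$ onto it therefore has constant norm, which is nonzero for almost every initial condition. Finally, $\det[b,\hat ab,\hat a^2b]=(a^\top b)\|a\times b\|^2$. ∎

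## IV. Controller design: general agents

Call $\Phi(s)=\mu s+\mu'\lceil s\rfloor^\alpha$ *admissible* if $\mu,\mu'\ge0$, $\mu+\mu'>0$ and $\frac12\le\alpha\le1$. Such a function is odd, increasing, and concave on $[0,\infty)$. Call it *normalized* if $\Phi(1)=1$. With $\phi_-(s)=\min(s,\sqrt s)$ and $\phi_+(s)=\max(s,\sqrt s)$, every normalized admissible $\phi$ satisfies

$$\phi_-\le\phi\le\phi_+\ \text{ on }[0,\infty),\qquad|\phi(s)-\phi(s')|\le2\phi_+(|s-s'|). \tag{5}$$

Given admissible $\Phi_1,\dots,\Phi_{r-1}$, define the *nested function* $H=H_r$ on $\mathbb R^r$ by

$$H_1=z_1,\qquad H_{k+1}=z_{k+1}+\Phi_k(H_k). \tag{6}$$

### A. Backstepping on a graph

The agents can change an edge residual $s\in\mathbb R^m$ only by vectors of the form $Dw$. We measure the part that they can remove:

$$G(s)=\|s\|_1-\ell(s),\qquad\ell(s)=\min_{w\in\mathbf 1^\perp}\|s+Dw\|_1.$$

For $y\in\mathbf 1^\perp$ and $p\in\mathbb R^m$, let $W(y,p)$ be the distance from $y$ to the set of minimizers in $\ell(p)$.

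Whether $G(s)$ vanishes depends only on the signs of $s$, and an edgewise nonlinearity preserves those signs. Part (b) below makes this quantitative.

**Lemma 4.** Let $\phi$ be odd and strictly increasing.

(a) The function $\ell$ is 1-Lipschitz for $\|\cdot\|_1$, and $\ell(Dy+p)=\ell(p)\le\|p\|_1$.

(b) $G(\phi(s))\ge\phi\big(G(s)/(2m)\big)$.

(c) If $\sigma\in\operatorname{Sign}(s)$, then $\sigma^\top Dy\le G(Dy+\phi(s))-G(\phi(s))$.

(d) There is $C_0\ge1$, depending only on $\mathcal G$, such that

$$W(y,p)/C_0\le G(Dy+p)\le C_0W(y,p),\qquad|W(y,p)-W(y,p')|\le2C_0\|p-p'\|_1.$$

*Proof.* Part (a) is immediate from the definition.

For (b), linear programming duality gives $\ell(s)=\max\{\gamma^\top s:D^\top\gamma=0,\ \|\gamma\|_\infty\le1\}$. By total unimodularity, the vertices of this polytope lie in $\{0,\pm1\}^m$. Minimizing over the vertices,

$$G(s)=\min_\gamma\sum_e(1-\gamma_e\operatorname{sign}s_e)\,|s_e|.$$

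The coefficients lie in $\{0,1,2\}$ and are the same for $s$ and $\phi(s)$. Take $\gamma$ optimal for $\phi(s)$. If $G(s)>0$, some edge has a nonzero coefficient and $|s_e|\ge G(s)/(2m)$. That edge contributes at least $\phi(|s_e|)$ to $G(\phi(s))$.

For (c), we have $\sigma^\top\phi(s)=\|\phi(s)\|_1$. Hence $\sigma^\top Dy\le\|Dy+\phi(s)\|_1-\|\phi(s)\|_1$, and (a) applies.

For (d), the minimizers form the polyhedron

$$\{w\in\mathbf 1^\perp:\ \gamma^\top(Dw+p)\le\ell(p)\ \text{ for all }\gamma\in\{\pm1\}^m\}.$$

Its constraint matrix does not depend on $p$, and the largest violation at $y$ is $G(Dy+p)$. Lemma 1 gives the first inequality, and the triangle inequality gives the second. A minimizer $w$ for $p'$ satisfies $G(Dw+p)\le2\|p-p'\|_1$, so it lies within $2C_0\|p-p'\|_1$ of a minimizer for $p$. This proves the last inequality. ∎

Consider now $y_1,\dots,y_r\in\mathbf 1^\perp$, with $|y|=\max_k\|y_k\|$, evolving by

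$$\begin{aligned}\dot y_k&=\lambda_k(y_{k+1}+d_k),\quad k<r,\\ \dot y_r&=\lambda_r(-D^\top\sigma+d_r),\quad\sigma\in\operatorname{Sign}(s_r+\nu),\\ s_1&=Dy_1,\qquad s_{k+1}=Dy_{k+1}+\phi_k(s_k).\end{aligned} \tag{7}$$

**Lemma 5.** There are $\delta\in(0,1]$ and $T,M>0$, depending only on $\mathcal G$ and $r$, with the following property. Suppose that the $\phi_k$ are normalized admissible functions, $0<\lambda_k\le\delta\lambda_{k+1}$ for $k<r$, and $\|d_k(t)\|,\|\nu(t)\|_1\le\delta$. Then every solution of (7) with $|y(0)|\le1$ satisfies $|y(t)|\le M$ on its interval of definition, and $|y(t)|\le\frac12$ for $t\ge T/\lambda_1$.

*Proof.* We first regularize the nonlinearities. For $\kappa\in(0,1)$, let $\tilde\phi_k$ be $\phi_k$ with its graph over $[-\kappa,\kappa]$ replaced by the chord. This function is odd and increasing, satisfies (5), is $\kappa^{-1/2}$-Lipschitz, and lies within $\sqrt\kappa$ of $\phi_k$. Put

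$$p_1=0,\qquad\tilde s_k=Dy_k+p_k,\qquad p_{k+1}=\tilde\phi_k(\tilde s_k).$$

By (5) and induction, $\|\tilde s_r-s_r\|_1\le\Delta(\kappa)$, where $\Delta(\kappa)\to0$ as $\kappa\to0$, uniformly in $y$ and in the $\phi_k$. Thus $\sigma\in\operatorname{Sign}(\tilde s_r+\tilde\nu)$ with $\|\tilde\nu\|_1\le\delta+\Delta(\kappa)$.

Set $V_k=G(\tilde s_k)$ for $k<r$ and $V_r=C_0W(y_r,p_r)$. By Lemma 4 and (5),

$$V_k\le C_0^2\|\tilde s_k\|_1,\qquad\|\tilde s_k\|_1\le V_k+\|p_k\|_1,\qquad\|p_{k+1}\|_1\le m\phi_+(\|\tilde s_k\|_1).$$

Induction on $k$ gives a continuous increasing function $\Gamma$, with $\Gamma(0)=0$ and depending only on $\mathcal G$ and $r$, such that

$$\max_kV_k\le\Gamma(|y|),\qquad|y|\le\Gamma(\max_kV_k).$$

We fix the bounds and the targets before choosing $\kappa$. Let $M_r=\Gamma(1)$. Going downwards, choose $M_k\ge\Gamma(1)$ with $\phi_-(M_k/(2m))\ge M_{k+1}+1$, and put $M=\max\{1,\Gamma(\max_kM_k)\}$. Choose $0<\eta_1\le\Gamma(1)$ with $\Gamma(\eta_1)\le\frac12$, and put $\eta_{k+1}=\frac13\phi_-(\eta_k/(2m))\le\eta_k$.

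The vector $p_k$ is a Lipschitz function of $y_1,\dots,y_{k-1}$. While $|y|\le M+1$, we therefore have $\|\dot p_k\|_1\le C_\kappa\delta\lambda_k$, where $C_\kappa$ denotes constants depending only on $\mathcal G,r,\kappa$. Parts (a)–(c) of Lemma 4 give, almost everywhere,

$$\dot V_k\le\lambda_k\Big[-\phi_-\Big(\frac{V_k}{2m}\Big)+V_{k+1}+C_\kappa\delta\Big],\qquad k<r. \tag{8}$$

For the last level, let $w$ be the minimizer for $p_r$ nearest to $y_r$. Then

$$\sigma^\top D(y_r-w)=\sigma^\top\tilde s_r-\sigma^\top(Dw+p_r)\ge G(\tilde s_r)-2\|\tilde\nu\|_1.$$

Where $W>0$, Lemma 4(d) gives $\dot W\le(y_r-w)^\top\dot y_r/W+2C_0\|\dot p_r\|_1$. Hence

$$\dot V_r\le\lambda_r\Big[-1+\frac{2C_0^2(\delta+\Delta(\kappa))}{V_r}+C_\kappa\delta\Big]. \tag{9}$$

Choose $\kappa$, and then $\delta$, so that $C_\kappa\delta\le\min(\eta_r,\frac12)$ and the bracket in (9) is at most $-\frac12$ whenever $V_r\ge\eta_r$. Downward induction in (8)–(9) gives $V_k\le M_k$. So $|y|\le M$, and the level $M+1$ is never reached.

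After time $2M_r/\lambda_r$ we have $V_r\le\eta_r$ permanently. Once $V_{k+1}\le\eta_{k+1}$, inequality (8) gives $\dot V_k\le-\lambda_k\eta_{k+1}$ whenever $V_k\ge\eta_k$. Since $\lambda_k\ge\lambda_1$, the lemma holds with $T=2M_r+\sum_{k<r}M_k/\eta_{k+1}$. ∎

We apply this lemma at every scale. Given (6), a gain $\varepsilon$ and $\rho>0$, define

$$\rho_1=\rho,\qquad\rho_{k+1}=\Phi_k(\rho_k)\ \ (k<r),\qquad\rho_{r+1}=\varepsilon,\qquad\lambda_k=\frac{\rho_{k+1}}{\rho_k}. \tag{10}$$

The functions $\phi_k(s)=\Phi_k(\rho_ks)/\rho_{k+1}$ are normalized and admissible. For $x_1,\dots,x_n\in\mathbb R^r$, let $x^k\in\mathbb R^n$ collect their $k$th coordinates, and set $y_k=\Pi x^k/\rho_k$. Then

$$H_k(x_j-x_i)=\rho_k\,(s_k)_e,\qquad e=(i,j).$$

Each $\rho_k$ with $k\le r$ is an increasing concave function of $\rho$ that vanishes at $0$. Hence

$$\rho_k(\vartheta\rho)\ge\vartheta\rho_k(\rho),\qquad0<\vartheta\le1. \tag{11}$$

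### B. Integrator chains

**Theorem 6.** Let $r$, $N$ and $\bar d$ be given. Consider the agents

$$\dot x_{i,k}=x_{i,k+1}\ \ (k<r),\qquad\dot x_{i,r}=u_i+f_i(t),$$

with locally integrable disturbances satisfying $|f_i-f_j|\le\bar d$. There are a nested function $H$ and a gain $\varepsilon$ such that, under (3) with $h_e=H(x_j-x_i)$, every solution on every connected graph with at most $N$ nodes synchronizes in finite time.

*Proof.* Let $\delta$ be the smallest of the constants of Lemma 5 over these finitely many graphs. Choose $\gamma\ge1/\delta$ so large that $\varepsilon=\gamma^{r(r+1)/2}\ge\sqrt N\bar d/\delta$. Take $\Phi_k(s)=\mu_k\lceil s\rfloor^{(r-k)/(r+1-k)}$, with the coefficients $\mu_k$ determined by

$$\rho_k=\gamma^{k(k-1)/2}\rho^{(r+1-k)/r}.$$

Then $\lambda_k=\gamma^k\rho^{-1/r}$ for $1\le k\le r$. For every $\rho$, the scaled states satisfy (7), and the only perturbation is $d_r=\Pi f/\varepsilon$, of norm at most $\delta$.

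Choose $\rho$ with $|y(0)|\le1$. By Lemma 5 and (11), after time $T\rho^{1/r}/\gamma$ the same bound holds at scale $\rho/2$. The times for successive halvings are summable, so all $\Pi x^k$ vanish at a finite time. From that time on, Lemma 5 gives $\|\Pi x^k\|\le M\rho_k$ for every $\rho>0$, so they remain zero. ∎

### C. Nonlinear agents

Consider identical smooth agents on an $r$-dimensional manifold,

$$\dot\xi_i=f(\xi_i)+g(\xi_i)u_i. \tag{12}$$

Let $\mathcal U$ be the open set on which the *linear controllability rank condition* holds, that is, on which $g,\operatorname{ad}_fg,\dots,\operatorname{ad}_f^{r-1}g$ are independent. Feedback linearizability is not assumed.

On $\mathcal U$, let $\psi_1$ be the one-form that annihilates the first $r-1$ of these fields and equals $(-1)^{r-1}$ on the last. Put $\psi_{k+1}=\mathcal L_f\psi_k$. The identity $\psi_{k+1}(X)=f(\psi_k(X))-\psi_k([f,X])$ shows that $\psi_k(\operatorname{ad}_f^jg)$ equals $0$ for $k+j<r$ and $(-1)^j$ for $k+j=r$. Thus $\psi=(\psi_1,\dots,\psi_r)$ is a coframe, and its dual frame $X_1,\dots,X_r$ has $X_r=g$.

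Choose a smooth map $\zeta:\mathcal U\times\mathcal U\to\mathbb R^r$ that vanishes on the diagonal and whose derivative there in the second argument is $\psi$. For example, take an embedding $\iota$ into a Euclidean space, write $\psi=\Psi\,d\iota$ with a smooth matrix $\Psi$, and set $\zeta(\xi,\xi')=\Psi(\xi)(\iota(\xi')-\iota(\xi))$. The comparator is

$$h_e=H(\zeta(\xi_i,\xi_j)). \tag{13}$$

The *chart centered at $\xi_0$* is the composition of flows

$$z\mapsto e^{z_rX_r}\circ\dots\circ e^{z_1X_1}(\xi_0).$$

In this chart $g$ is the last coordinate field. A configuration has *size $\rho$* if its coordinates in the chart centered at $\xi_1$ satisfy $\|\Pi x^k\|\le\rho_k$ for all $k\le r$. Write $\rho_+=\max_{k\le r}\rho_k$ and $\rho_-=\min_{k\le r}\rho_k$.

**Lemma 7.** Fix $\mathcal G$, a compact set $\mathcal K\subset\mathcal U$ and $T_0>0$, and let $\delta,T$ be as in Lemma 5. There are $\delta_1,C_1>0$, independent of the $\Phi_k$, $\varepsilon$ and $\rho$, for which the following holds. Suppose that

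$$\lambda_k\le\delta\lambda_{k+1}\ \ (k<r),\qquad\tau:=T/\lambda_1\le T_0,\qquad\rho_+^2\le\delta_1\rho_-,\qquad\rho_+\le\delta_1\varepsilon. \tag{14}$$

Let a solution of (3), (12), (13) have size $\rho$ at time $0$. Let $\xi_0(t)$ be the trajectory of $f$ from $\xi_1(0)$, and suppose that it stays in $\mathcal K$ on $[0,\tau]$. Then, on $[0,\tau]$, the coordinates of all agents in the chart centered at $\xi_0(t)$ have norm at most $C_1\rho_+$. At time $\tau$ the configuration has size $3\rho/4$.

*Proof.* In the moving chart, the drift vanishes at the origin and its linear part is the variational equation of $f$. Along a solution $Z$ of that equation, $\frac d{dt}\psi_k(Z)=\psi_{k+1}(Z)$. Therefore, uniformly over $\mathcal K$ and on a fixed small ball,

$$\begin{aligned}\dot x_{i,k}&=x_{i,k+1}+O(\|x_i\|^2),\quad k<r,\\ \dot x_{i,r}&=u_i+O(\|x_i\|),\\ \zeta(\xi_i,\xi_j)&=x_j-x_i+O(\|x_i\|^2+\|x_j\|^2).\end{aligned}$$

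Note that (14) implies $\rho_+\le\delta_1$. As long as $\max_i\|x_i\|\le C_1\rho_+$, the scaled variables satisfy (7) with

$$\|d_k\|=O(C_1^2\rho_+^2/\rho_-)\ \ (k<r),\qquad\|d_r\|=O(C_1\rho_+/\varepsilon).$$

The scaled measurement errors are also $O(C_1^2\rho_+^2/\rho_-)$, so by (5) the resulting $\nu$ tends to zero with $\delta_1$. For any $C_1$, Lemma 5 thus applies once $\delta_1$ is small enough, and gives $\|\Pi x^k\|\le M\rho_k$.

Since $\sum_iu_i=0$, the mean $\bar x$ satisfies $\|\dot{\bar x}\|\le C(\|\bar x\|+M\rho_+)$. Since $x_1(0)=0$, also $\|\bar x(0)\|\le\sqrt r\rho_+$. Gronwall's inequality gives $\max_i\|x_i\|\le C_2\rho_+$, with $C_2$ independent of $C_1$. Taking $C_1=2C_2$ shows that the assumed bound persists on $[0,\tau]$.

At time $\tau$, Lemma 5 gives $\|\Pi x^k\|\le\rho_k/2$. Centering the chart at $\xi_1(\tau)$ replaces $x_i$ by $x_i-x_1+O(\rho_+^2)$. For small $\delta_1$ the new coordinates satisfy $\|\Pi x^k\|\le3\rho_k/4$, and (11) completes the proof. ∎

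**Theorem 8.** Put $w_k=3r^2-k^2$ and use $\Phi_k(s)=\lceil s\rfloor^{w_{k+1}/w_k}$ in (13). For every connected graph, every gain $\varepsilon>0$ and every $\xi\in\mathcal U$, all solutions of (3), (12), (13) starting sufficiently near $(\xi,\dots,\xi)$ reach $\xi_1=\dots=\xi_n$ in finite time. The time taken, and the excursion from $\xi$ during that time, tend to zero with the initial distance. Afterwards the agents coincide, and $u=0$ almost everywhere, for as long as they remain in $\mathcal U$.

*Proof.* Here $\rho_k=\rho^{w_k/w_1}$, so

$$\lambda_k=\rho^{-(2k+1)/w_1}\ \ (k<r),\qquad\lambda_r=\varepsilon\rho^{-2r^2/w_1}.$$

Also $2w_r>w_1$. For $\rho\le1$, each of $\lambda_k/\lambda_{k+1}$, $\tau$, $\rho_+^2/\rho_-$ and $\rho_+$ is therefore a constant times a positive power of $\rho$. Hence (14) holds for all small $\rho$, whatever the graph.

Take a compact neighborhood $\mathcal K\subset\mathcal U$ of $\xi$, and apply Lemma 7 successively at the scales $(3/4)^l\rho$. The sums of $\tau$ and of $\rho_+$ over these scales are finite and tend to zero with $\rho$. By induction all the reference trajectories stay in $\mathcal K$, and the agents coincide at the end of the accumulated time.

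A synchronized configuration has size $\rho$ for every $\rho$. On any later compact time interval, let $\mathcal K\subset\mathcal U$ be a compact neighborhood of the path of $\xi_1$, and apply Lemma 7 repeatedly with one fixed small $\rho$. The disagreement stays $O(\rho_+)$, and letting $\rho\to0$ shows that it is zero. The inputs are then equal almost everywhere and sum to zero. ∎

*Remark 1.* For linear single-input agents, the rank condition is also necessary, since an uncontrollable component of $\xi_i-\xi_j$ cannot vanish in finite time. For such agents, one bit per link achieves local finite-time synchronization whenever any controller does.

## V. Controller design: relative rotation case

Assume (4), and fix $N$ and $p\in(0,1)$. After rescaling time and choosing body axes, we may take

$$a=e_3,\qquad b=(b_1,0,b_3)^\top,\qquad b_1b_3\ne0.$$

There are finitely many oriented connected graphs with at most $N$ nodes, and all constants below are chosen uniformly over them. Let $\delta$ be the constant of Lemma 5 for $r=3$. Put $\mu=\delta/2$, $A=-\hat e_3$ and $S_t=e^{t\hat e_3}$.

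The linearization of (2) along a free motion is $\dot z=Az+bu$. The linear functions

$$\zeta_1(z)=\frac{z_3}{b_3}-\frac{z_1}{b_1},\qquad\zeta_2(z)=-\frac{z_2}{b_1},\qquad\zeta_3(z)=\frac{z_1}{b_1}$$

satisfy $\dot\zeta_1=\zeta_2$, $\dot\zeta_2=\zeta_3$ and $\dot\zeta_3=-\zeta_2+u$. Thus $\mathcal U=SO(3)$, and $\zeta(v(R_i^\top R_j))$ is a valid choice in (13). Let $H$ be the nested function with

$$\Phi_1(s)=\mu\big(s+\varepsilon^{2/5}\lceil s\rfloor^{4/5}\big),\qquad\Phi_2(s)=s+\varepsilon^{1/2}\lceil s\rfloor^{3/4}.$$

Its linear part is $\zeta_3+\zeta_2+\mu\zeta_1=c^\top z$, where $c=\big(\frac{1-\mu}{b_1},-\frac1{b_1},\frac\mu{b_3}\big)^\top$. For $\varepsilon\le1$, Young's inequality gives

$$|H(\zeta(z))-c^\top z|\le C\varepsilon^{1/5}(\varepsilon+\|z\|). \tag{15}$$

The pair $(c^\top,A)$ is observable, and direct computation gives

$$c^\top b=1,\qquad(1-\mu)c+A^\top c=Pb,\qquad P=\operatorname{diag}(P_1,P_1,P_3), \tag{16}$$

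with $P_1=(1+(1-\mu)^2)/b_1^2$ and $P_3=\mu(1-\mu)/b_3^2$.

Far from synchrony, we let the spin generate a dither. Write the quaternion of $Q$ as $\pm(q_0,q_1,q_2,q_3)$ and set

$$r_\perp(Q)=|q_1+\mathrm iq_2|,\qquad\varphi(Q)=\arg\big((q_1+\mathrm iq_2)^2\big),\qquad\gamma(Q)=1-\cos\theta(Q).$$

Under $Q\mapsto S_t^\top QS_t$, the functions $r_\perp$ and $\gamma$ are unchanged, and $\varphi$ decreases by $2t$. The phase $\varphi$ is undefined only on $\{r_\perp=0\}$, the circle of rotations about $e_3$.

Let $\kappa=\frac13\big(1-\cos\frac\pi{2N}\big)$. For a number $r_0\in(0,1)$ and an integer $N_0$, both chosen later, define

$$\beta_0=\|c\|(1+\gamma/\kappa)^2,\qquad\beta=\beta_0\operatorname{sat}\big(\max\{r_\perp/r_0-1,0\}\big).$$

With the triangular wave $\operatorname{tri}=\frac2\pi\arcsin\circ\sin$, the comparator is

$$h(Q)=H(\zeta(v(Q)))+\beta(Q)\operatorname{tri}\big(N_0\varphi(Q)\big). \tag{17}$$

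The second term is taken to be zero where $\beta=0$, which includes all $Q$ with $\theta(Q)\le2r_0$. The function $h$ is continuous.

In the variables $\tilde R_i=R_iS_t^\top$ the spin disappears:

$$\dot{\tilde R}_i=u_i\tilde R_i\widehat{S_tb},\qquad Q_e=S_t^\top\tilde R_i^\top\tilde R_jS_t. \tag{18}$$

Let $\langle\cdot\rangle$ denote the time average over one revolution. Put $\Sigma_\beta(s)=\operatorname{sat}(s/\beta)$ for $\beta>0$ and $\Sigma_0=\operatorname{sign}$. The *averaged coupling* is

$$F(Q)=\big\langle S_tb\;\Sigma_{\beta(Q)}\big(c^\top S_t^\top v(Q)\big)\big\rangle.$$

Where $r_\perp\ge2r_0$ there is no saturation, so $F=\Lambda v/\beta_0$ with $\Lambda=\langle S_tbc^\top S_t^\top\rangle$. This matrix satisfies

$$z^\top\Lambda z=\tfrac{1-\mu}2(z_1^2+z_2^2)+\mu z_3^2.$$

We therefore first study the smooth system

$$\dot R_i=R_i\hat\omega_i,\qquad\omega_i=\Lambda\sum_{j\sim i}\frac{v(R_i^\top R_j)}{\beta_0(R_i^\top R_j)}, \tag{19}$$

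which does not depend on $r_0$, $N_0$ or $\varepsilon$. The next lemma adapts the reshaping idea of [12].

**Lemma 9.** Almost every solution of (19) converges to a synchronized configuration.

*Proof.* We have $\frac d{dt}\gamma(Q_e)=v(Q_e)^\top(\omega_j-\omega_i)$. Hence (19) reads $\omega_i=-\Lambda\nabla_iV$, with the analytic potential

$$V=-\frac{\kappa^2}{\|c\|}\sum_e\frac1{\kappa+\gamma(Q_e)}.$$

By Lemma 2, it suffices to find an unstable eigenvalue at each unsynchronized critical point. At a critical point, call an edge *short* if $\gamma(Q_e)<3\kappa$, that is, if $\theta(Q_e)<\pi/(2N)$.

Suppose that the short edges connect the graph. All attitudes are then at distance less than $\pi/2$ from $R_1$, so they have unit quaternions $\mathbf q_i$ with positive pairwise inner products. Since $\gamma(Q_e)=2-2(\mathbf q_i^\top\mathbf q_j)^2$, criticality means

$$\sum_{j\sim i}k_{ij}\big(\mathbf q_j-(\mathbf q_i^\top\mathbf q_j)\mathbf q_i\big)=0$$

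for certain $k_{ij}=k_{ji}>0$. Summing over $i$ and multiplying by $\mathbf q_1^\top$ gives

$$\sum_{e=(i,j)}k_{ij}(1-\mathbf q_i^\top\mathbf q_j)\,\mathbf q_1^\top(\mathbf q_i+\mathbf q_j)=0.$$

All terms are nonnegative, so the configuration is synchronized.

Otherwise, take one component of the graph of short edges and multiply its attitudes on the left by $e^{s\hat e_k}$. Only the edges leaving the component change. For each of them, the derivatives at $s=0$, summed over $k=1,2,3$, satisfy $\sum_k(\gamma')^2=\gamma(2-\gamma)$ and $\sum_k\gamma''=3-2\gamma$. Since $\gamma\ge3\kappa$ on these edges,

$$\sum_k\Big(-\frac1{\kappa+\gamma}\Big)''=\frac{3\kappa-(1+2\kappa)\gamma}{(\kappa+\gamma)^3}<0.$$

So the Hessian $\mathsf H$ of $V$ has a negative direction. Along the linearization $\dot z=-(I\otimes\Lambda)\mathsf Hz$, the quantity $E=z^\top\mathsf Hz$ satisfies $\dot E\le-\|\mathsf Hz\|^2/C$, while $|E|\le C\|\mathsf Hz\|^2$. A solution with $E(0)<0$ therefore grows exponentially. ∎

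**Lemma 10.** (a) There is $c_0\in(0,1]$, depending only on $b$ and $c$, such that for all $Q$,

$$v^\top F\ge c_0\|v\|\,\Sigma_\beta(\|v\|),\qquad\|F\|\le\Sigma_\beta(\|v\|)/c_0.$$

(b) Given $r_0$ and $\eta>0$, there are $N_0$ and $C_3$ such that the following holds for all small $\varepsilon$. Along any solution of (2), (3), (17), let $t_0\in2\pi\mathbb Z$ and $Q=Q_e(t_0)$. If $r_\perp(Q)\ge2r_0$, or if $C_3\varepsilon\le\theta(Q)\le1$, then the average over $[t_0,t_0+2\pi]$ satisfies

$$\|\langle S_tb\,\sigma_e\rangle-F(Q)\|\le\eta.$$

*Proof.* (a) Write $Y(t)=c^\top S_t^\top v=Y_0+Y_1(t)$, a constant plus a first harmonic. By (16),

$$b^\top S_t^\top v=\frac{(1-\mu)Y_0}{P_3}+\frac{(1-\mu)Y_1+\dot Y}{P_1}.$$

We have $\langle\dot Y\Sigma_\beta(Y)\rangle=0$ by periodicity. Pairing $t$ with $t+\pi$ shows that $\langle Y_0\Sigma_\beta(Y)\rangle$ and $\langle Y_1\Sigma_\beta(Y)\rangle$ are nonnegative, because $\Sigma_\beta$ is odd and nondecreasing. Hence

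$$v^\top F\ge\frac{1-\mu}{\max(P_1,P_3)}\,\langle Y\Sigma_\beta(Y)\rangle.$$

For $v\ne0$, the ratio $|\Sigma_\beta(Y)|/\Sigma_\beta(\|v\|)$ lies between $\min(1,|Y|/\|v\|)$ and $\max(1,|Y|/\|v\|)$. The upper bound on $\|F\|$ follows. The lower bound follows because $\langle|Y|\min(1,|Y|)\rangle$ has a positive minimum over unit vectors $v$, by observability.

(b) Consider first the compact set

$$\mathcal Q=\{r_\perp\ge2r_0\}\cup\{r_0\le\theta\le1\}.$$

On it, $v$ and $\beta$ never vanish together, so $F$ is continuous by dominated convergence. We claim that, for some $N_0$, the estimate holds for every $Q\in\mathcal Q$ and every signal

$$\sigma(t)\in\operatorname{Sign}\big(Y(t)+\beta(Q)\operatorname{tri}(N_0(\varphi(Q)-2t))+\nu(t)\big),\qquad|\nu|\le1/N_0.$$

If not, take counterexamples with $N_0\to\infty$ whose rotations converge to some $Q\in\mathcal Q$.

If $\beta(Q)=0$, then $Y$ is a nonzero trigonometric polynomial, and the signals converge almost everywhere to $\operatorname{sign}Y$. If $\beta(Q)>0$, recall that the triangular wave is uniformly distributed on $[-1,1]$ over each of its periods. The mean of the signal over each period is therefore $\operatorname{sat}(Y/\beta(Q))+o(1)$, uniformly. In both cases the averages converge to $F(Q)$, a contradiction.

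Fix this $N_0$. By (18), $Q_e(t)=S_t^\top QS_t+O(\varepsilon)$ during the revolution. By (15) and uniform continuity, the actual signal has the above form for small $\varepsilon$.

There remains the case $C_3\varepsilon\le\theta(Q)\le r_0$. The dither then vanishes throughout the revolution, and

$$h(Q_e(t))/\|v\|=Y(t)/\|v\|+O(1/C_3+\varepsilon^{1/5}).$$

The same compactness argument, now over the unit vectors $v/\|v\|$, proves the estimate for large $C_3$ and small $\varepsilon$. ∎

Averaging gives no information at distances of order $\varepsilon$. That range is governed by a linear relay network.

**Lemma 11.** Consider

$$\dot z_i=Az_i+bu_i,\qquad u=-D^\top\sigma,\qquad\sigma\in\operatorname{Sign}(Dy),\qquad y_i=c^\top z_i. \tag{20}$$

All differences $z_i-z_j$ tend to zero, uniformly over solutions starting in a bounded set.

*Proof.* Subtracting the mean preserves (20), so assume $\sum_iz_i=0$. Let

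$$U=\tfrac12\sum_iz_i^\top Pz_i+\|Dy\|_1.$$

This Popov function combines the quadratic and the $\ell_1$ Lyapunov functions used separately in [1]. Since $PA$ is skew and $\frac d{dt}\|Dy\|_1=-u^\top\dot y$, identity (16) gives

$$\dot U=-(1-\mu)\|Dy\|_1-\|u\|^2.$$

If $U$ is constant on an interval, then $u=0$ and $y=0$ there, so $z=0$ by observability. The solutions on $[0,1]$ starting in a compact set form a compact family. On each set $\{U_1\le U\le U_2\}$ with $U_1>0$, the decrease of $U$ in unit time therefore has a positive lower bound. ∎

We can now state the main result. Let

$$\Theta(R)=\min_{R_0\in SO(3)}\Big(\sum_id(R_0,R_i)^2\Big)^{1/2}$$

be the distance from the synchronized set.

**Theorem 12.** Assume (4), and let $N\ge2$ and $p\in(0,1)$. There are $r_0$ and $N_0$ such that, for all sufficiently small $\varepsilon>0$, the one-bit protocol (2), (3), (17) has the following properties on every connected graph with $2\le n\le N$ nodes, for every orientation of its edges.

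1. The synchronized set is strongly invariant and Lyapunov stable.
2. There is a set of initial conditions, containing a neighborhood of the synchronized set and having Haar probability at least $1-p$ in $SO(3)^n$, from which every solution synchronizes in finite time.

After synchronization, $\omega_i=a$ almost everywhere.

*Proof.* With $c_0$ from Lemma 10(a), choose $\Theta_0\in(0,\frac12]$ such that $\|x\|,\|x'\|\le\Theta_0$ implies

$$\|x'-x-v\|\le\tfrac12c_0^2\|v\|,\qquad v=v(e^{-\hat x}e^{\hat x'}). \tag{21}$$

This is possible because $v=(I+O(\Theta_0))(x'-x)$. The choice does not depend on $r_0$.

*Step 1: reaching $\Theta\le\Theta_0$.* Each set $\{r_\perp(Q_e)=0\}$ is a submanifold of codimension two. The trajectories of (19) that meet it therefore fill a null set. By Lemma 9, there is a compact set $\mathcal A\subset SO(3)^n$ of probability at least $1-p$ whose trajectories under (19) avoid all these submanifolds and converge to synchrony.

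By compactness, there is $s_0$ such that each of these trajectories enters $\{\Theta<\Theta_0/2\}$ by time $s_0$. Choose $r_0$ so that $r_\perp(Q_e)\ge3r_0$ along all of them on $[0,s_0]$.

Now start the actual closed loop in $\mathcal A$ and sample it at the times $2\pi k$, where $R=\tilde R$. As long as the samples satisfy $r_\perp(Q_e)\ge2r_0$, equation (18) and Lemma 10(b) show that they follow Euler's scheme for (19), with step $2\pi\varepsilon$ and error $O(\varepsilon\eta+\varepsilon^2)$ per step. By the discrete Gronwall inequality, the total error for $2\pi\varepsilon k\le s_0$ is at most $C(\eta+\varepsilon)$, with $C$ independent of $\eta$, $N_0$ and $\varepsilon$. For small $\eta$ and $\varepsilon$, the condition on $r_\perp$ persists and some sample has $\Theta\le\Theta_0$.

We also require $\eta\le c_0f_0/8$, where

$$f_0=\inf\{\Sigma_{\beta(Q)}(\|v(Q)\|):0<\theta(Q)\le1\}.$$

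This number is positive, because $\beta$ is bounded and, in this range, $\beta>0$ implies $\|v\|>r_0$. Fix such an $\eta$, and then fix $N_0$ and $C_3$ by Lemma 10(b).

*Step 2: reaching $\Theta=O(\varepsilon)$.* Suppose that $\Theta\le\Theta_0$ at a sampling time $t_0$. Let $R_0$ attain the minimum, and write $\tilde R_i(t)=R_0e^{\hat x_i(t)}$. By (1) and (18),

$$\frac d{dt}\,\frac12\sum_i\|x_i\|^2=-\varepsilon\sum_{e=(i,j)}(x_j-x_i)^\top S_tb\,\sigma_e.$$

Each $x_i$ changes by $O(\varepsilon)$ during one revolution. For an edge with $\theta(Q_e)\ge C_3\varepsilon$, Lemma 10 and (21) give, with the states evaluated at $t_0$,

$$(x_j-x_i)^\top\langle S_tb\,\sigma_e\rangle\ge\big(\tfrac12c_0f_0-2\eta\big)\|v(Q_e)\|\ge\tfrac14c_0f_0\|v(Q_e)\|.$$

For the other edges, both sides are $O(\varepsilon)$. Connectivity gives $\Theta\le C\sum_e\|v(Q_e)\|$. Hence there are $c_4,C_4>0$, independent of $\varepsilon$, such that

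$$\Theta(t_0+2\pi)^2\le\Theta(t_0)^2-c_4\varepsilon\,\Theta(t_0)+C_4\varepsilon^2.$$

Put $C_5=2C_4/c_4$. While $\Theta\ge C_5\varepsilon$, each revolution lowers $\Theta^2$ by at least $C_4\varepsilon^2$. So $\Theta\le C_5\varepsilon$ at some sampling time.

*Step 3: reaching an arbitrarily small multiple of $\varepsilon$.* Take that time as the origin, choose $R_0$ as in Step 2, and put $z_i=S_t^\top x_i/\varepsilon$. On any fixed time interval, the $z_i$ are bounded and Lipschitz, uniformly in $\varepsilon$. By (1) and (15),

$$\dot z_i=Az_i-b\,(D^\top\sigma)_i+O(\varepsilon),\qquad h(Q_e)/\varepsilon=c^\top(z_j-z_i)+O(\varepsilon^{1/5}).$$

Every sequence of such solutions with $\varepsilon\to0$ thus has a subsequence converging uniformly to a solution of (20). By Lemma 11, for each $\eta'>0$ there is $T_1$ such that every solution satisfies $\Theta(T_1)\le\eta'\varepsilon$ once $\varepsilon$ is small enough.

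*Step 4: exact synchronization.* We verify (14) with $\mathcal K=SO(3)$ and $T_0=T/\mu$. Put $s=(\varepsilon^2/\rho)^{1/5}$. By (10),

$$\lambda_1=\mu(1+s),\qquad\lambda_2=1+(s^5/\lambda_1)^{1/4},\qquad\lambda_3=\varepsilon/\rho_3.$$

We have $\lambda_1\ge\mu s$, and $\lambda_1\le s$ when $s\ge1$. It follows that

$$\tfrac12(1+s)\le\lambda_2\le\mu^{-1/4}(1+s).$$

In particular $\lambda_1\le\delta\lambda_2$ and $\tau\le T_0$. Moreover, $\rho_-\ge\mu\rho$ and $\rho_+\le C\rho(1+s)^2$. Therefore

$$\max\Big\{\frac{\lambda_2}{\lambda_3},\ \frac{\rho_+^2}{\rho_-},\ \frac{\rho_+}\varepsilon\Big\}\le\frac{C\rho(1+s)^5}\varepsilon\le16C\Big(\frac\rho\varepsilon+\varepsilon\Big).$$

So there is $\eta''>0$ such that (14) holds for all $\rho\le\eta''\varepsilon$ and all small $\varepsilon$. Since $\rho_-\ge\mu\rho$, Step 3 with a suitable $\eta'$ produces a configuration of size $\eta''\varepsilon$.

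Apply Lemma 7 at the scales $(3/4)^l\eta''\varepsilon$. The disagreement remains $O(\varepsilon)$, so the dither stays zero and (17) coincides with (13). The durations satisfy $\tau\le(T/\mu)(\rho/\varepsilon^2)^{1/5}$ and are summable. The attitudes thus coincide after a finite time.

Finally, repeated use of Lemma 7 at one fixed scale shows that a configuration of size $\rho$ keeps its disagreement below $C\rho_+$ forever. Since $\rho_+\to0$ as $\rho\to0$, this proves stability and strong invariance. On the synchronized set the $u_i$ are equal and sum to zero, so $\omega_i=a$. The set in the second assertion is $\mathcal A\cup\{\Theta\le\Theta_0\}$. ∎

*Remark 2.* The spin may be arbitrarily slow. By Proposition 3 it cannot be zero, so the three bits of [1] are minimal among additive protocols without spin.

## VI. Example: a single torque

We apply Theorem 8 to the full rigid-body dynamics

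$$\dot R_i=R_i\hat\omega_i,\qquad J\dot\omega_i=J\omega_i\times\omega_i+b\,u_i, \tag{22}$$

where $J=\operatorname{diag}(J_1,J_2,J_3)$ is positive definite. Each agent now has six states and one input.

**Corollary 13.** Let $J_3$ be strictly the largest or strictly the smallest moment of inertia, with $J_3\ne J_1+J_2$. Let $b$ be neither parallel nor perpendicular to $e_3$, and let $\Omega\ne0$. There is a comparator, depending only on $R_i^\top R_j$, $\omega_i$ and $\omega_j$, with the following property. For every connected graph and every gain, all solutions of (3), (22) that start with sufficiently close attitudes, and with all $\omega_i$ sufficiently close to $\Omega e_3$, synchronize in attitude and angular velocity in finite time.

*Proof.* Linearize about the steady spin, with body-frame attitude error $z$ and rate error $w$. The linearization is time invariant, so the rank condition is equivalent to its controllability.

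Let $\mathsf m=Jw+z\times J_3\Omega e_3$ be the variation of the inertial angular momentum, expressed in the spinning frame. In the coordinates $(z_3,w_3)$, $(\mathsf m_1,\mathsf m_2)$, $(w_1,w_2)$, the system splits into three blocks:

$$\begin{aligned}\dot z_3&=w_3,&J_3\dot w_3&=b_3u,\\ \dot{\mathsf m}_1&=\Omega\mathsf m_2+b_1u,&\dot{\mathsf m}_2&=-\Omega\mathsf m_1+b_2u,\\ J_1\dot w_1&=(J_2-J_3)\Omega w_2+b_1u,\quad&J_2\dot w_2&=(J_3-J_1)\Omega w_1+b_2u.\end{aligned}$$

These are a double integrator and two oscillators, with frequencies

$$|\Omega|\qquad\text{and}\qquad|\Omega|\sqrt{\frac{(J_3-J_1)(J_3-J_2)}{J_1J_2}}.$$

The frequencies are nonzero, and they differ because $J_3\ne J_1+J_2$. Each block is controllable by the assumption on $b$, and the spectra are disjoint. So the linearization is controllable, and $\mathcal U$ contains a neighborhood of $SO(3)\times\{\Omega e_3\}$.

The coframe $\psi$ is invariant under a change of inertial frame, so its matrix $\Psi(\omega)$ in body coordinates depends only on $\omega$. We may therefore take

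$$\zeta=\Psi(\omega_i)\big(v(R_i^\top R_j),\ \omega_j-\omega_i\big)$$

and apply Theorem 8. Spin about an extreme principal axis is stable for Euler's equations, so the synchronized free motion remains in $\mathcal U$ for all time. ∎

## VII. Conclusion

One binary comparison per link is enough for exact finite-time synchronization, whatever the dimension of the agents. This holds locally under the linear controllability rank condition, and globally for perturbed integrator chains on networks of bounded size. For spinning kinematic bodies with an oblique control axis, on networks of bounded size, it holds from all initial attitudes outside a set of arbitrarily small prescribed probability.

Theorem 12 is not an almost global result, since its comparator and gain depend on $p$ as well as on $N$. Its constants come partly from compactness, and the torque-level result is local. We leave open whether $p=0$ can be attained with one bit, and whether Lemma 5 has an analogue for directed graphs.
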